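\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}

\title{Partial confounding and regularity of mixed fractional factorial designs without a prescribed coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pistone and Rogantin proved that, with the levels coded by roots of unity, a fraction is regular exactly when no two monomials are partially confounded. We remove the prescribed coding from this theorem. Regularity is understood with respect to some Abelian group structures on the level sets, and these are recovered from the fraction. If every level occurs, the absence of partial confounding under any one system of orthogonal contrasts forces regularity. For an orthogonal array of strength $t\ge3$ in which at most $2t-2$ factors have a composite number of levels, it is enough that the projectors associated with the sets of factors commute. The bound $2t-2$ is sharp for every $t\ge3$.
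\end{abstract}

\section{Introduction}

A regular fraction can be described by the way it is built, as a coset of a subgroup, or by the way it behaves, as a design without partial confounding. The indicator function links the two descriptions. This was shown for two-level factors by \citet{FPR}, and for any numbers of levels by \citet[Prop.~5]{PR}: when the $n$ levels of a factor are coded by the $n$-th roots of unity, a single replicate fraction is regular if and only if any two monomials are orthogonal or totally confounded on it.

In that result a cyclic group on each level set is given in advance, and the confounding condition is stated in terms of its characters. The condition can thus be destroyed by relabelling the levels of a qualitative factor, and fractions defined over GF$(p^s)$ are not covered. Other given Abelian groups, as used for instance by \citet{KMB}, can be treated by the same proof, but they too must be known beforehand. For symmetric arrays with a prime number of levels, \citet{RR} give methods for finding level permutations which make a fraction regular.

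\citet{GB} proposed notions of regularity which involve no coding. One of them, geometric regularity, asks that the projectors associated with the sets of factors commute. They showed that the classical regular fractions have this property, and that the converse fails because all Latin squares have it.

The closest positive results that we know concern Latin hypercubes, that is, symmetric arrays of strength $t$ and index one with $t+1$ factors. By \citet[Th.~8.21]{Bailey}, the four partitions of such a Latin cube lie in an orthogonal block structure if and only if the cube comes from an Abelian group. Conditions under which a Latin hypercube comes from a group are given by \citet{ABH} and \citet{Z}. A dual configuration of partitions is studied by \citet{BCPS} and \citet{BCKP}.

The present paper strengthens the theorem of Pistone and Rogantin in two steps. Theorem~\ref{th:coding} replaces the roots of unity by arbitrary orthogonal contrasts, for any fraction in which all the levels occur. Theorem~\ref{th:main}, the main result, uses no contrasts: a geometrically regular array of strength $t\ge3$ is an equally replicated coset in a product of Abelian groups, provided that at most $2t-2$ factors have a composite number of levels. The array may be mixed, and there is no restriction on the index or on the number of factors with a prime number of levels. For every $t\ge3$ the statement fails with $2t-1$ in place of $2t-2$.

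Section~\ref{sec:coding} fixes the notation, and arbitrary codings are treated in Section~\ref{sec:arb}. The combinatorial content of geometric regularity is described in Section~\ref{sec:geo}. The groups are constructed in Section~\ref{sec:few} for arrays with at most $2t-2$ factors, and the main result is proved in Section~\ref{sec:main}. Section~\ref{sec:ex} contains the examples which show sharpness. There we also determine all the pairs $(n,t)$, $t\ge2$, for which the two notions of regularity agree on $n$-level arrays of strength $t$.

\section{Fractions and codings}\label{sec:coding}

The factors are indexed by $M=\{1,\dots,m\}$. Factor $j$ has a set $A_j$ of $n_j$ levels, which carries no structure. For $S\subseteq M$ we put $\D_S=\prod_{j\in S}A_j$, and $\D=\D_M$ is the full factorial design. We write $S\cup j$ and $S\setminus j$ for $S\cup\{j\}$ and $S\setminus\{j\}$.

A \emph{fraction} $\F$ is a non-empty multiset of points of $\D$. Its \emph{counting function} $R$ gives the multiplicity of each point, and a \emph{run} is a point $x$ with $R(x)>0$. We use the following notation.
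\begin{itemize}
\item $X=(X_1,\dots,X_m)$ is a run drawn with probability proportional to $R$, and $X_S$ is its restriction to $S$. Mean values on $\F$ and on $\D$ are denoted by $E_\F$ and $E_\D$.
\item $\F_S$ is the projection of $\F$ on $\D_S$, with multiplicities.
\item $x\equiv_S y$ means that $x_j=y_j$ for all $j\in S$.
\item $\mu_S(x)=\Pr(X\equiv_S x)$, regarded as a function on the runs.
\end{itemize}
We say that $S$ \emph{determines} $j$ if $X_j$ is a function of $X_S$. The fraction is an orthogonal array of \emph{strength} $t$ if $X_S$ is uniform on $\D_S$ whenever $\#S\le t$. Strength $t$ passes to projections and implies every lower strength.

\begin{definition}\label{def:reg}
A fraction is \emph{regular} if each $A_j$ can be made into an Abelian group in such a way that the runs form a coset of a subgroup of $\D$, and all the runs have the same multiplicity.
\end{definition}

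With cyclic groups and no replicates, these are the regular fractions of \citet{PR}, up to level permutations. The groups are necessarily cyclic when the $n_j$ are square-free. The fractions defined over GF$(p^s)$ are regular with elementary Abelian groups.

\begin{definition}
A \emph{coding} assigns to each factor $j$ a basis $\mathcal B_j=\{\xi_{j,0},\dots,\xi_{j,n_j-1}\}$ of the complex functions on $A_j$, orthonormal for the uniform distribution, with $\xi_{j,0}=1$. Its \emph{terms} are the functions
\[
X^\alpha(x)=\xi_{1,\alpha_1}(x_1)\cdots\xi_{m,\alpha_m}(x_m),\qquad 0\le\alpha_j<n_j .
\]
Two terms are \emph{orthogonal} on $\F$ if $E_\F(X^\alpha\overline{X^\beta})=0$. They are \emph{totally confounded} on $\F$ if their restrictions to the runs are linearly dependent.
\end{definition}

Roots of unity, orthogonal polynomials, Helmert contrasts and pseudo-factors all give codings. The terms of a coding form an orthonormal basis of the responses on $\D$, so that
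\begin{equation}\label{eq:R}
R=\sum_\alpha b_\alpha X^\alpha,\qquad b_\alpha=b_0\,\overline{E_\F(X^\alpha)},\qquad b_0=\frac{\#\F}{\#\D}.
\end{equation}
In general the product of two terms is not a multiple of a term.

\section{Regular fractions under an arbitrary coding}\label{sec:arb}

The proof in \citet{PR} relies on the multiplication of monomials. We show that the absence of partial confounding supplies as much of this multiplication as is needed.

\begin{theorem}\label{th:coding}
Let $\F$ be a fraction in which every level of every factor occurs. The following are equivalent.
\begin{enumerate}
\item $\F$ is regular.
\item For some coding, any two terms are orthogonal or totally confounded on $\F$.
\end{enumerate}
Given any coding as in (2), let $\mathcal L$ be the set of those $\alpha$ for which $X^\alpha$ equals a non-zero constant $e(\alpha)$ on $\F$. Then
\begin{equation}\label{eq:Rreg}
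R=b_0\sum_{\alpha\in\mathcal L}\overline{e(\alpha)}\,X^\alpha ,
\end{equation}
and the groups in (1) can be chosen so that the functions $\overline{e(\alpha)}X^\alpha$, $\alpha\in\mathcal L$, form a group of characters of $\D$.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. Code each factor by the characters of its group. The quotient of two terms is a character of $\D$, and on a coset a character is constant or has sum zero.

$(2)\Rightarrow(1)$. Comparison with the term $1$ shows that $E_\F(X^\alpha)=0$ for $\alpha\notin\mathcal L$. Hence (\ref{eq:R}) gives (\ref{eq:Rreg}). We use the following fact twice.
\begin{quote}
$(\ast)$ If a non-zero function $f$ of $x_j$ agrees on $\F$ with a multiple of a term, then $f$ is a multiple of an element of $\mathcal B_j$.
\end{quote}
Indeed, $f$ is non-zero on $\F$ and lies in the span of $\mathcal B_j$, so it fails to be orthogonal on $\F$ to some $\xi\in\mathcal B_j$. As $\xi$ is a term, $f$ is a multiple of $\xi$ on $\F$. Since every level occurs, the same holds on $A_j$.

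Let $\alpha,\beta\in\mathcal L$. No $\xi_{j,\alpha_j}$ has a zero, and on $\F$ we have
\[
\frac1{\xi_{j,\alpha_j}}=\frac1{e(\alpha)}\prod_{i\ne j}\xi_{i,\alpha_i},
\qquad
\xi_{j,\alpha_j}\xi_{j,\beta_j}=e(\alpha)\,\xi_{j,\beta_j}\prod_{i\ne j}\frac1{\xi_{i,\alpha_i}} .
\]
By the first identity and $(\ast)$, $1/\xi_{j,\alpha_j}$ is a multiple of an element of $\mathcal B_j$, for every $j$. The right side of the second identity is therefore a multiple of a term. By $(\ast)$ again, $\xi_{j,\alpha_j}\xi_{j,\beta_j}$ is a multiple of an element of $\mathcal B_j$. Thus $X^\alpha X^\beta$ is a multiple of a term $X^\gamma$ on the whole of $\D$, and clearly $\gamma\in\mathcal L$.

Fix a run $o$ and put
\[
\Gamma=\{X^\alpha/e(\alpha):\alpha\in\mathcal L\},\qquad
\Gamma_j=\{\xi_{j,\alpha_j}/\xi_{j,\alpha_j}(o_j):\alpha\in\mathcal L\}.
\]
These are finite sets of functions without zeros, closed under multiplication. So they are Abelian groups, and their elements take roots of unity as values. As $E_\D|X^\alpha|^2=1$, we get $|e(\alpha)|=1$, and (\ref{eq:Rreg}) reads $R=b_0\sum_{\chi\in\Gamma}\chi$.

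Evaluation at a level defines a map $\pi_j$ from $A_j$ to the character group $\widehat\Gamma_j$. Every element of $\Gamma_j$ other than $1$ has mean zero on $A_j$. By Fourier inversion on $\widehat\Gamma_j$, each point of $\widehat\Gamma_j$ has exactly $k_j=n_j/\#\Gamma_j$ preimages. Identify $A_j$ with $\widehat\Gamma_j\times\Z_{k_j}$ so that $\pi_j$ is the first projection. Then $\Gamma$ is a group of characters of $\D$, and $R$ is a multiple of the indicator function of its annihilator.
\end{proof}

\medskip\noindent\emph{Remarks}
\begin{enumerate}
\item If the coding in (2) is real, each $\Gamma_j$ is a $2$-group whose order divides $n_j$. If moreover all the $n_j$ are odd, $\F$ is an equally replicated full factorial design.
\item The assumption on the levels is needed. Two levels of a three-level factor satisfy (2) for the Helmert contrasts, but they are not a coset.
\end{enumerate}

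\section{Geometrically regular fractions}\label{sec:geo}

Give the space of complex functions on the runs the inner product $E_\F(f\overline g)$. Let $V_S$ be the subspace of the functions of $x_S$, and let $P_S$ be the orthogonal projector onto $V_S$.

\begin{definition}[\citealp{GB}]
A fraction is \emph{geometrically regular} if $P_SP_T=P_TP_S$ for all $S,T\subseteq M$.
\end{definition}

Equivalently, $V_S$ and $V_T$ become orthogonal once their totally confounded part $V_S\cap V_T$ is removed. The property passes to projections. It follows from condition (2) of Theorem~\ref{th:coding}, since each $V_S$ is then spanned by a subset of one orthogonal basis. In particular, regular fractions are geometrically regular.

\begin{definition}
An \emph{$(S,T)$-square} is a quadruple $(p,q,r,s)$ of runs with
\[
p\equiv_S q,\qquad q\equiv_T r,\qquad r\equiv_S s,\qquad s\equiv_T p .
\]
For a function $f$ with values in an Abelian group, its \emph{alternating sum} on the square is $\partial f=f(p)-f(q)+f(r)-f(s)$.

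Two levels $a,b\in A_j$ are \emph{twins} if there are runs $p\equiv_{M\setminus j}q$ with $p_j=a$ and $q_j=b$.
\end{definition}

Note that $\partial f=0$ whenever $f$ is a function of a single factor in $S\cup T$. Item (1) and Equation (\ref{eq:c}) below are standard facts about orthogonal partitions, see \citet{Tjur} and \citet{Bailey}.

\begin{proposition}\label{pr:geo}
Let $\F$ be geometrically regular of strength $2$.
\begin{enumerate}
\item Any runs $p\equiv_S q\equiv_T r$ can be completed to an $(S,T)$-square $(p,q,r,s)$.
\item Each $\mu_S$ is constant on the runs.
\item If $n_j$ is prime, then for each $S$ either $S$ determines $j$ or $X_j$ is independent of $X_S$.
\item Replacing a level by a twin in any run gives a run. Being twins is an equivalence relation on $A_j$, and its classes have equal size.
\end{enumerate}
Conversely, a fraction which satisfies (1) and (2) for all $S,T$ is geometrically regular.
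\end{proposition}

\begin{proof}
As $P_S$ is the conditional mean given $X_S$, we have
\[
(P_SP_Tf)(p)=\sum_r\kappa_{S,T}(p,r)f(r)\mu_M(r),\qquad
\kappa_{S,T}(p,r)=\frac{\Pr(X\equiv_S p,\ X\equiv_T r)}{\mu_S(p)\,\mu_T(r)} .
\]
The numerator is $\mu_{S\cup T}(q)$ if there is a run $q$ with $p\equiv_S q\equiv_T r$, and it is zero otherwise. The projectors commute if and only if $\kappa_{S,T}=\kappa_{T,S}$. This proves Item (1) and the converse statement.

When the projectors commute, $P_SP_T$ is the projector onto $V_S\cap V_T$. It therefore averages over the classes of the equivalence relation generated by $\equiv_S$ and $\equiv_T$, which we call $(S,T)$-classes. Let $c_{S,T}(p)$ be the probability of the class of $p$. Then $\kappa_{S,T}(p,p)=1/c_{S,T}(p)$, that is,
\begin{equation}\label{eq:c}
\mu_{S\cup T}=\frac{\mu_S\,\mu_T}{c_{S,T}},\qquad c_{S,T}\in V_S\cap V_T .
\end{equation}

Item (2) holds for $\#S\le2$, and we use induction on $\#S$. For $i\in S$, Equation (\ref{eq:c}) for the pair $(S\setminus i,\{i\})$ shows that $\mu_S$ is a function of $x_i$. This holds for two different factors $i$, which are independent. So $\mu_S$ is constant. It follows that every $c_{S,T}$ is constant too.

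The $(S,\{j\})$-classes thus correspond to a partition of $A_j$ into parts of equal size. If $n_j$ is prime, $c_{S,\{j\}}$ is $1/n_j$ or $1$. By (\ref{eq:c}), either $\mu_{S\cup j}=\mu_S$ or $\mu_{S\cup j}=\mu_S/n_j$. This is Item (3).

The first assertion of Item (4) is Item (1) with $S=M\setminus j$ and $T=\{j\}$. It implies that being twins is an equivalence relation. Its classes form the partition of $A_j$ just considered, for $S=M\setminus j$.
\end{proof}

By Item (2), such a fraction and its projections are equally replicated. From now on we identify each of them with its set of runs.

\section{Orthogonal arrays with few factors}\label{sec:few}

\subsection{A group on the levels of one factor}

We read a ternary operation off the fourth corner of a square. Obtaining an Abelian group from permuting equivalence relations in this way is a familiar idea in universal algebra, see \citet{Gumm}. There the operation is part of the data, whereas here we have to prove that it is well defined. We use the following observation, which is proved by changing one coordinate at a time.
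\begin{itemize}
\item[(O)] Let $I\ne\emptyset$ and $J$ be disjoint, with $X_{I\cup J}$ uniform on $\D_{I\cup J}$. If a map on the runs depends only on $x_{(I\setminus i)\cup J}$ for each $i\in I$, then it depends only on $x_J$.
\end{itemize}

\begin{proposition}\label{pr:group}
Let $v\ge1$ and let $\F$ be geometrically regular of strength $v+2$. Let $W$ determine $j\notin W$, with $\#W\ge2v+1$. Assume that $X_j$ is independent of $X_S$ whenever $S\subset W$ and $\#(W\setminus S)\ge v$. Then $A_j$ can be made into an Abelian group so that
\[
s_j=p_j-q_j+r_j
\]
for every $(S,T)$-square such that $S,T$ partition $W$ and $\#S,\#T\ge v$.
\end{proposition}

\begin{proof}
Call such an ordered partition $(S,T)$ a \emph{split}. Given a split, a run $q$ and levels $a,c\in A_j$, independence provides runs $p\equiv_S q$ and $r\equiv_T q$ with $p_j=a$ and $r_j=c$. Complete them to an $(S,T)$-square $(p,q,r,s)$. The runs $p$ and $r$ fix $s_W$, hence $s_j$. Put $d_{S,T}(a,q,c)=s_j$.

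\emph{The value does not depend on $p$ and $r$.} Let $p'$ be another choice for $p$. From $p'\equiv_{S\cup j}p\equiv_T s$ we obtain a run $s'$ with $s'\equiv_{S\cup j}s$ and $s'\equiv_T p'$. Then $(p',q,r,s')$ is an $(S,T)$-square and $s'_j=s_j$. The argument for $r$ is symmetric. Moreover,
\begin{equation}\label{eq:sym}
d_{S,T}(a,q,c)=d_{T,S}(c,q,a).
\end{equation}

\emph{It does not depend on the split.} Consider two splits $(S\cup h,T)$ and $(S,T\cup h)$. We may choose $p\equiv_{S\cup h}q$ and $r\equiv_{T\cup h}q$, with $p_j=a$ and $r_j=c$, and complete them to an $(S\cup h,T\cup h)$-square. This is a square for both splits, so the two values agree. Since $\#W\ge2v+1$, any two splits are joined by such moves. Indeed, the first part can be reduced to $v$ elements, and two $v$-sets differing in one element are joined through their union. We now write $d(a,q,c)$.

\emph{It depends on $q$ only through $q_j$.} Let $(p,q,r,s)$ be as above and let $q'\equiv_{S\cup j}q$. There is a run $r'$ with $r'\equiv_{S\cup j}r$ and $r'\equiv_T q'$. Then $(p,q',r',s)$ is an $(S,T)$-square, so $d(a,q',c)=d(a,q,c)$. This applies to every $v$-subset $S$ of $W$. The claim follows from (O), with $I$ a $(v+1)$-subset of $W$ and $J=\{j\}$.

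We can therefore put $[a,b,c]=d(a,q,c)$, where $q$ is any run with $q_j=b$. We have
\[
[a,b,b]=a,\qquad [a,b,c]=[c,b,a],\qquad [[a,b,c],c,e]=[a,b,e].
\]
The first identity comes from the square $(p,q,q,p)$ and the second from (\ref{eq:sym}). For the third, take a square $(p,q,r,s)$ whose first three levels are $a,b,c$, and a square $(s,r,r',s')$ for the same split with $r'_j=e$. Then $(p,q,r',s')$ is a square as well.

The last two identities give $[a,b,[b,c,e]]=[a,c,e]$. Hence
\[
[a,b,[c,e,f]]=[[a,b,c],c,[c,e,f]]=[[a,b,c],e,f].
\]
Choose $0\in A_j$ and put $a+c=[a,0,c]$. This operation is commutative and associative, with neutral element $0$. Finally,
\[
[a,b,c]+b=[a,b,[c,0,b]]=[a,b,[b,0,c]]=a+c .
\]
Taking $a=c=0$ shows that inverses exist, and then $[a,b,c]=a-b+c$.
\end{proof}

\subsection{Regularity of the array}

\begin{proposition}\label{pr:few}
A geometrically regular fraction of strength $t\ge3$ with $m\le2t-2$ factors is regular.
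\end{proposition}

\begin{proof}
If $m\le t$ the fraction is a full factorial design. So let $v=m-t$, with $1\le v\le t-2$.

By Proposition~\ref{pr:geo}(4), $\F$ is a union of products of twin classes, all of the same size. Replace each level by its twin class. The new fraction has strength $t$ and constant $\mu_S$. Its squares can be completed, as one sees by choosing a representative in each class. So it is geometrically regular. If it is regular with groups $G_j$, then $\F$ is regular with groups $G_j\times\Z_{k_j}$, where $k_j$ is the size of the twin classes in $A_j$. We may thus assume that $M\setminus j$ determines $j$, for every $j$.

Proposition~\ref{pr:group} applies with $W=M\setminus j$. Indeed $v+2\le t$ and $\#W=t+v-1\ge2v+1$, while $\#(W\setminus S)\ge v$ means $\#S\le t-1$. This makes each $A_j$, and so $\D$, an Abelian group. Let $H$ be the subgroup $\{u\in\D:\F+u=\F\}$.

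Let $\#S=t-1$ and $U=M\setminus S$, so that $\#U=v+1$. For a run $q$ put
\[
N(q)=\{p-q:\ p\in\F,\ p\equiv_S q\}.
\]
Let $j\in U$, and complete runs $p\equiv_S q\equiv_{U\setminus j}r$ to an $(S,U\setminus j)$-square. Then $s=p-q+r$. This holds at $j$ by Proposition~\ref{pr:group}, and at the other factors by the definition of a square. Hence $N(q)\subseteq N(r)$, and equality holds by symmetry. So $N(q)$ depends only on $q_{U\setminus j}$, for each $j\in U$. By (O) it does not depend on $q$, and therefore $N(q)\subseteq H$.

Consequently the coset $q+H$ depends only on $q_S$, for every $S$ with $t-1$ elements. By (O), applied to a $t$-set $I$, it does not depend on $q$. Thus $\F$ is a single coset of $H$.
\end{proof}

\subsection{Additive functions}

Let $\TT=\mathbb R/\Z$, and let $C_k$ be its subgroup of order $k$. A function $g:\F\to\TT$ is \emph{additive} in the factors of $B$ if $g(x)=\sum_{i\in B}\varphi_i(x_i)$ on $\F$ for some maps $\varphi_i:A_i\to\TT$. When $B=M$ we just say additive. For $k\ge2$ and $g:\F\to C_k$, define a fraction with level sets $A_j\times C_k$ by
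\[
\F[g]=\bigl\{((x_1,z_1),\dots,(x_m,z_m)):\ x\in\F,\ z_1+\dots+z_m=g(x)\bigr\}.
\]
When $\F$ is a two-level parity half fraction and $k=2$, this is the known construction of semilinear Latin hypercubes, see \citet{KP}. We use it both in the proof of the main result and in the examples.

\begin{proposition}\label{pr:ext}
Let $\F$ be geometrically regular of strength $t\ge2$, with $m>t$.
\begin{enumerate}
\item $\F[g]$ has strength $t$.
\item If $\partial g=0$ on every $(S,M\setminus S)$-square, for all $S$, then $\F[g]$ is geometrically regular.
\item If $\F[g]$ is regular, then $g$ is additive.
\end{enumerate}
\end{proposition}

\begin{proof}
For $S\ne M$, the vector $z_S$ is uniform and independent of $x$. This gives Item (1), and shows that the functions $\mu_S$ of $\F[g]$ are constant.

For Item (2) it remains to complete squares. Given $p\equiv_S q\equiv_T r$, complete their $x$-parts in $\F$, and take $z(p)-z(q)+z(r)$ as the fourth $z$-part. If $S\cup T=M$, the $x$-parts form an $(S,M\setminus S)$-square, and the point obtained is a run by the assumption on $g$. Otherwise it becomes a run after adjusting one $z_j$ with $j\notin S\cup T$.

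For Item (3), pass to the quotient by the subgroup of which $\F[g]$ is a coset. We get a finite Abelian group $G$ and maps $\iota_j:A_j\times C_k\to G$ such that the runs are the solutions of $\sum_j\iota_j(x_j,z_j)=0$. Moving $1/k$ from $z_i$ to $z_j$ sends runs to runs. As $\F[g]$ has strength $2$, it follows that
\[
\iota_j(a,z+1/k)-\iota_j(a,z)=\iota_i(a',z'+1/k)-\iota_i(a',z')
\]
for $i\ne j$ and all $a,z,a',z'$. These differences therefore have a common value $\gamma$, and $k\gamma=0$. The order of $\gamma$ is exactly $k$, because changing a single $z_j$ in a run never gives a run. Choose a homomorphism $\chi:G\to\TT$ with $\chi(\gamma)=1/k$. Then $\chi(\iota_j(a,z))=\chi(\iota_j(a,0))+z$, and so $g(x)=-\sum_j\chi(\iota_j(x_j,0))$.
\end{proof}

\section{Regular fractions: a characterization without coding}\label{sec:main}

We now adjoin any number of factors with a prime number of levels. Factors with one level can be discarded, so we assume $n_j\ge2$.

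Let $\F$ have strength $t$. We say that $Y$ is \emph{free over} a disjoint set $K$ if $X_Y$ is uniform on $\D_Y$ and independent of $X_K$. A set of factors is \emph{basic} if it has the form $K\cup Y$, with $\#K\le2t-2$ and $Y$ free over $K$. Subsets of basic sets are basic.

\begin{proposition}\label{pr:prime}
Let $\F$ be geometrically regular of strength $t\ge3$. Let $n_j$ be prime, and let a basic set $B$ determine $j\notin B$. Then there is a bijection $\ell:A_j\to C_{n_j}$ such that $\ell(x_j)$ is additive in the factors of $B$.
\end{proposition}

\begin{proof}
Let $W\subseteq B$ be a minimal set which determines $j$. Strength $3$ gives $\#W\ge3$. By Proposition~\ref{pr:geo}(3), $X_j$ is independent of $X_S$ for every proper subset $S$ of $W$. Proposition~\ref{pr:group}, with $v=1$, makes $A_j$ a group of prime order. Let $\ell$ be an isomorphism onto $C_{n_j}$, and write $\ell(x_j)=g(x_W)$. Then $\partial g=0$ on every $(S,W\setminus S)$-square of $\F_W$, the cases $S=\emptyset$ and $S=W$ being trivial.

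Write $W=K\cup Y$ as in the definition of a basic set. For $i\in Y$ we have $\F_W=\F_{W\setminus i}\times A_i$. The $(\{i\},W\setminus i)$-squares show that $g$ is a function of $x_i$ plus the function obtained from $g$ by fixing $x_i$. The latter has the same property as $g$, on $\F_{W\setminus i}$. Repeating this step, we are left with a function $g_0:\F_K\to C_{n_j}$ such that $\partial g_0=0$ on all $(S,K\setminus S)$-squares. We must show that $g_0$ is additive.

If $\#K\le t$, then $\F_K=\D_K$ and the same step removes the remaining factors. Otherwise, by Proposition~\ref{pr:ext}, $\F_K[g_0]$ is geometrically regular of strength $t$. It has at most $2t-2$ factors, so it is regular by Proposition~\ref{pr:few}. By Proposition~\ref{pr:ext}(3), $g_0$ is additive.
\end{proof}

Each application of Proposition~\ref{pr:prime} yields one equation satisfied by the fraction. What is left to prove is that a single group on each level set serves for all these equations.

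\begin{theorem}\label{th:main}
Let $\F$ be an orthogonal array of strength $t\ge3$, possibly with replicates, in which at most $2t-2$ factors have a composite number of levels. The following are equivalent.
\begin{enumerate}
\item $\F$ is regular.
\item For some coding, any two terms are orthogonal or totally confounded on $\F$.
\item $\F$ is geometrically regular.
\end{enumerate}
\end{theorem}

\begin{proof}
We have already seen that $(1)\Leftrightarrow(2)\Rightarrow(3)$. Assume (3).

\emph{Step 1: equations for the fraction.} Let $K$ be the set of factors with a composite number of levels, and let $Y$ be a maximal set free over $K$. Put $B=K\cup Y$ and $J=M\setminus B$. By Proposition~\ref{pr:few}, $\F_B=\F_K\times\D_Y$ is regular. It is therefore the solution set of an equation $\sum_{i\in B}\iota_i(x_i)=0$ in a finite Abelian group $G$.

By maximality and Proposition~\ref{pr:geo}(3), $B$ determines each $j\in J$. Proposition~\ref{pr:prime} gives bijections $\ell_j:A_j\to C_{n_j}$ such that, on $\F$,
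\begin{equation}\label{eq:B}
\ell_j(x_j)=\sum_{i\in B}\varphi_{ji}(x_i),\qquad j\in J .
\end{equation}
Define $\Phi_i:A_i\to G\times\TT^J$ as follows. For $i\in B$, let $\Phi_i=(\iota_i,(\varphi_{ji})_{j\in J})$. For $j\in J$, let $\Phi_j$ be $-\ell_j$ in coordinate $j$ and zero elsewhere. Then
\begin{equation}\label{eq:Phi}
\F=\Bigl\{x\in\D:\ \sum_{i\in M}\Phi_i(x_i)=0\Bigr\}.
\end{equation}
The non-empty fibres of $\Phi_i$ are the twin classes, so they have a common size $k_i$.

It suffices to prove that, for every $i$,
\begin{equation}\label{eq:goal}
\Phi_i(a)-\Phi_i(b)+\Phi_i(c)\in\Phi_i(A_i)\qquad\text{for all }a,b,c\in A_i .
\end{equation}
Indeed, $\Phi_i(A_i)$ is then a coset of a finite group $H_i$. We can identify $A_i$ with $H_i\times\Z_{k_i}$ so that $\Phi_i$ is a homomorphism plus a constant, and (\ref{eq:Phi}) exhibits $\F$ as a coset.

For $i\in J$, (\ref{eq:goal}) is clear. Fix $i\in B$ and put $B_0=B\setminus i$. Let $J_0$ be a maximal subset of $J$ which is free over $B_0$. The set $B'=B_0\cup J_0$ is basic, and it determines each $j\in J\setminus J_0$.

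\emph{Step 2: elimination of factor $i$.} We claim that, for each $j\in J\setminus J_0$, there are $\TT$-valued functions $\psi_l$ and $f_h$ such that, on $\F$,
\begin{equation}\label{eq:Bp}
\ell_j(x_j)=\sum_{l\in B_0}\psi_l(x_l)+\sum_{h\in J_0}f_h(\ell_h(x_h)).
\end{equation}
Apply Proposition~\ref{pr:prime} to $B_0$ if this set determines $j$, and to $B'$ otherwise. We get a representation of this form, but with some bijection $\ell'$ in place of $\ell_j$. To compare $\ell'$ with $\ell_j$, choose sets $S,T$ as follows.
\begin{itemize}
\item Suppose that $B_0$ does not determine $j$. Since $\F_{B'}=\F_{B_0}\times\D_{J_0}$, there is $h\in J_0$ such that $B'\setminus h$ does not determine $j$. Take $S=B'\setminus h$ and $T=\{i,h\}$.
\item Suppose that $B_0$ determines $j$ and $K$ does not. Since $\F_B=\F_K\times\D_Y$, there is $h\in Y$ such that $B\setminus h$ does not determine $j$. Take $S=B\setminus h$ and $T=\{h\}$.
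\item Suppose that both $B_0$ and $K$ determine $j$. Partition $K$ into sets $K_1,K_2$ of at most $t-1$ factors. Take $S=K_1\cup Y$ and $T=K_2$.
\end{itemize}
In each case $X_j$ is independent of $X_S$, and also of $X_T$. In the first two cases this follows from Proposition~\ref{pr:geo}(3) and strength $3$. In the third it follows from strength $t$ and the independence of $X_Y$ and $X_K$. Hence $(p_j,q_j,r_j)$ takes every value in $A_j^3$ as $(p,q,r,s)$ ranges over the $(S,T)$-squares.

In each case, too, $S\cup T$ contains $B$ and all the factors used in the representation of $\ell'(x_j)$. So both $\ell_j(x_j)$ and $\ell'(x_j)$ have alternating sum zero on these squares. The permutation $\ell_j\circ(\ell')^{-1}$ of $C_{n_j}$ thus preserves the operation $a-b+c$, and has the form $w\mapsto uw+w_0$ with $u$ an integer. Multiplying the representation of $\ell'(x_j)$ by $u$ and adding $w_0$ gives (\ref{eq:Bp}).

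\emph{Step 3: each $f_h$ in (\ref{eq:Bp}) is a homomorphism plus a constant.} Let $h\in J_0$ and $\delta\in C_{n_h}$. As $J_0$ is free over $B_0$, there are runs $x\equiv_{B'\setminus h}x'$ with $\ell_h(x'_h)=\ell_h(x_h)+\delta$. They agree on $B_0$, so $\iota_i(x_i)=\iota_i(x'_i)$.

Given $w\in C_{n_h}$, strength $2$ provides a run $y$ with $y_i=x_i$ and $\ell_h(y_h)=w$. Replacing $y_i$ by $x'_i$ in $y_B$ gives a point of $\F_B$, which extends to a run $y'$. By (\ref{eq:B}),
\[
\ell_l(y'_l)-\ell_l(y_l)=\ell_l(x'_l)-\ell_l(x_l)\qquad\text{for all }l\in J .
\]
In particular $y'\equiv_{B'\setminus h}y$ and $\ell_h(y'_h)=w+\delta$. Evaluating (\ref{eq:Bp}) at $y'$ and at $y$ now gives
\[
f_h(w+\delta)-f_h(w)=\ell_j(x'_j)-\ell_j(x_j).
\]
The right side does not depend on $w$, which proves the assertion.

\emph{Step 4: proof of (\ref{eq:goal}).} Partition $K\setminus i$ into sets $K_1,K_2$ of at most $t-1$ factors, and put $S=K_1\cup(Y\setminus i)$ and $T=K_2$. Then $S\cup T=B_0$, and $X_i$ is independent of $X_S$ and also of $X_T$. So there is an $(S,T)$-square with $(p_i,q_i,r_i)=(a,b,c)$.

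The square constrains the run $s$ only on $B_0$. As $J_0$ is free over $B_0$, we may choose $s$ so that $\ell_h(x_h)$ has alternating sum zero for every $h\in J_0$. By (\ref{eq:Bp}) and Step 3, the same then holds for $\ell_j(x_j)$, for every $j\in J$. Thus $\Phi_l(x_l)$ has alternating sum zero for all $l\ne i$, and by (\ref{eq:Phi}) also for $l=i$. This says that $\Phi_i(s_i)=\Phi_i(a)-\Phi_i(b)+\Phi_i(c)$.
\end{proof}

\begin{corollary}
Let all the $n_j$ be prime. An orthogonal array of strength $3$ without replicates can be turned by level permutations into a regular fraction in the sense of \citet{PR} if and only if its projectors $P_S$ commute.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main}, noting that groups of prime order are cyclic.
\end{proof}

\section{Examples}\label{sec:ex}

\textbf{Non-regular arrays of any strength.}
A linear code is \emph{intersecting} if any two non-zero words have a common non-zero coordinate, see \citet{CL}. Such a code has only degenerate $(S,M\setminus S)$-squares, so the condition in Proposition~\ref{pr:ext}(2) places no restriction on $g$.

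\begin{proposition}\label{pr:sharp}
Let $t\ge3$. In each of the following cases there is a geometrically regular fraction of strength $t$, without replicates, which is not regular.
\begin{enumerate}
\item There are $2t-1$ factors with $Qk$ levels each, where $Q\ge2t-2$ is a prime power and $k\ge2$.
\item All the factors have $n$ levels, where $n$ is any given composite number, and the number of factors is suitably chosen.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\F\subseteq\mathrm{GF}(Q)^m$ be an intersecting linear code of strength $t$, with $m>t$. Let $g:\F\to C_k$ equal $1/k$ at the zero word and $0$ elsewhere. In an $(S,M\setminus S)$-square the words $p-q$ and $r-q$ have disjoint supports, so one of them is zero. Hence either $p=q$ and $r=s$, or $r=q$ and $p=s$. In both cases $\partial g=0$. By Proposition~\ref{pr:ext}, $\F[g]$ is geometrically regular of strength $t$.

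Define $u:\mathrm{GF}(Q)\to\Z$ by $u(0)=1$, $u(1)=-1$ and $u=0$ elsewhere, and let $w(x)=u(x_1)u(x_2)$. By strength $3$, the integers $w(x)$ sum to zero over the runs with any given level of any given factor. So $\sum_{x\in\F}w(x)f(x)=0$ for every additive $f$. But $\sum_{x\in\F}w(x)g(x)=1/k$, which is not zero in $\TT$. Thus $g$ is not additive, and $\F[g]$ is not regular by Proposition~\ref{pr:ext}(3). It remains to supply the codes.

For Item (1), take the Reed--Solomon code of dimension $t$ and length $2t-1\le Q+1$, extended if necessary. It has strength $t$, and each non-zero word has at least $t$ non-zero coordinates. So it is intersecting.

For Item (2), write $n=Qk$ with $Q$ prime. Fix an integer $C$ with $Q^2(3/4)^C<1$. Choose $m=CN$ linear forms on $\mathrm{GF}(Q)^N$ independently and uniformly, and let $\F$ be the image of the resulting linear map. A random form is non-zero on both of two given non-zero vectors with probability at least $1/4$. So $\F$ fails to be intersecting with probability at most $Q^{2N}(3/4)^{CN}$. It fails to have strength $t$ only if some $t$ of the forms are dependent, which has probability at most $(CN)^tQ^{t-N}$. Both bounds tend to zero as $N$ grows.
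\end{proof}

Item (1) shows that the bound $2t-2$ in Theorem~\ref{th:main} cannot be raised, for any $t\ge3$. With $t=3$, $Q=4$ and $k=2$ it gives a geometrically regular $\mathrm{OA}(1024,8^5,3)$ which is not regular, although all its projections on four factors are. By Theorem~\ref{th:coding}, this array has partially confounded terms under every coding.

\medskip\noindent\textbf{Symmetric arrays.}
When all the factors have the same number of levels and their number is unrestricted, the answer is complete.

\begin{corollary}
Let $n\ge2$ and $t\ge2$. All geometrically regular $n$-level arrays of strength $t$ are regular if and only if either $n\le3$, or $n$ is prime and $t\ge3$.
\end{corollary}

\begin{proof}
Composite $n$ is covered by Proposition~\ref{pr:sharp}(2), and prime $n$ with $t\ge3$ by Theorem~\ref{th:main}. So let $n$ be prime and $t=2$.

Let $n\ge5$. Every Latin square is geometrically regular, as observed by \citet{GB}. A regular one is a relabelled addition table of $\Z_n$, which has no $2\times2$ subsquare because $n$ is odd. Take two rows which differ by the product of a transposition and a disjoint $(n-2)$-cycle. Every Latin rectangle extends to a Latin square \citep{Hall}, and an extension of these two rows has a $2\times2$ subsquare. It is therefore not regular.

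Let $n\le3$, and label the levels by $\Z_n$ in any way. Let $B$ be a maximal set with $X_B$ uniform on $\D_B$. By Proposition~\ref{pr:geo}(3), each $j\notin B$ is determined by a minimal set $W\subseteq B$, and $X_j$ is independent of each $X_{W\setminus i}$, $i\in W$. So $x_j$ is a permutation of $x_i$ when the other factors of $W$ are fixed, and it has the form $\pm x_i+c$. Changing one of those other factors gives a permutation which disagrees with the first one everywhere. For $n=3$ this forces the same sign, and for $n=2$ the sign is immaterial. Hence $x_j$ is an affine function of $x_W$, and the runs form a coset.
\end{proof}

\end{document}
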